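# The minimax kernel at high smoothness: its shape, risk constant and reach

Claude

*Autonomous unpublished manuscript*

**Summary.** The asymptotically minimax estimator, in supremum norm, of the $k$-th derivative of a $\beta$-Lipschitz function uses a kernel defined by a problem of optimal recovery. That problem has been solved only for a few small values of $\beta$. We ask how far the kernel reaches when $\beta$ is large, and what it looks like on the way. For integer $\beta$ its support has radius $(2/\pi+o(1))\beta^2$ bandwidths, whatever the fixed value of $k$. For real $\beta$ we find its shape at distances of order $\beta$: it is an explicit chirp under a $1/\sinh$ envelope. We also evaluate the minimax constant up to $o(1/\beta)$.

*Mathematics Subject Classifications:* 62G07, 62C20, 41A44, 49K15

## 1 Introduction

Donoho (1994), extending a theorem of Korostelev (1993), reduced sup-norm estimation of $f^{(k)}$ in Gaussian white noise to one extremal problem, called $(P_{1,1})$. It asks for the largest value of $f^{(k)}(0)$ among functions whose $L^2$-norm and $\beta$-Lipschitz seminorm are at most 1. Its value $A(k,\beta)$ gives the constant in the minimax risk, and its solution gives the optimal kernel.

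The solution is elementary for $\beta\le1$. For $\beta=2$ it is a spline with infinitely many knots (Fuller 1961, Gabushin 1968, Zhao 1997, Leonov 1997, 1999). Three facts suggest a question about larger $\beta$.

(a) The kernel reproduces polynomials of degree less than $\beta$. One therefore expects it to approach $\sin t/\pi t$, or a derivative of this function, which decays very slowly.

(b) Contrary to what was reported in Donoho (1994, Sect. 2.2), the kernel has compact support (Leonov 1997; see also Lemma 6.1).

(c) The radius of this support is the distance over which an observation influences the estimate. It is also the room needed by an exactly extremal bump in the hypercube lower bound.

How far, then, does the kernel reach? About $\beta$ sign changes are needed for (a), and at spacing $\pi$ they would fit into a length of order $\beta$. The true order is $\beta^2$. Our aims, for fixed $k$ and $\beta\to\infty$, are:

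(A) To find the shape of the kernel in the range where it departs from the sinc function.

(B) To expand $A(k,\beta)$ to the order at which that shape matters.

(C) To find, for integer $\beta$, the radius of the support with its exact constant, and the decay of the kernel across the support.

We use convex duality for (A) and (B), and a conservation law with exponential weights for (C).

## 2 Preliminaries: the kernel and its limiting roll-off

Fix an integer $k\ge0$. Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, and put

$$\mathscr F=\{f:\ |f^{(m)}(t)-f^{(m)}(s)|\le|t-s|^\alpha\ \text{for all } s,t\in\mathbb R\},$$

$$K=2k+1,\qquad r=1-\frac K{2\beta+1},\qquad A=A(k,\beta).$$

Fourier transforms are $\hat f(\zeta)=\int e^{-i\zeta t}f(t)\,dt$. Limits are taken as $\beta\to\infty$, uniformly in $\alpha$. Constants $C$ do not depend on $\beta$.

### 2.1 Normalization

Let $\psi$ minimize

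$$\mathscr E(f)=\tfrac12\|f\|_2^2-f^{(k)}(0),\qquad f\in\mathscr F\cap L^2,$$

and put $\varepsilon=\|\psi\|_2$. By renormalization (Donoho 1994, Lemma 2.1), the maximum of $f^{(k)}(0)$ over $f\in\mathscr F$ with $\|f\|_2\le x$ is $Ax^r$. It is attained, by the Arzelà–Ascoli theorem. Hence $\psi$ exists and is a renormalized solution of $(P_{1,1})$, and $\varepsilon$ minimizes $x^2/2-Ax^r$. This gives

$$\psi^{(k)}(0)=A\varepsilon^r=\varepsilon^2/r,\qquad -2\mathscr E(\psi)=(2/r-1)\varepsilon^2. \tag{2.1}$$

By strict convexity $\psi$ is unique, so it has the parity of $k$. Comparison with $\pm\psi(\cdot+t)$ shows that $\|\psi^{(k)}\|_\infty=\psi^{(k)}(0)$.

Donoho's optimal kernel for deterministic noise of size $\varepsilon$ is a positive multiple $\lambda\psi$. Its error at the extremal function of norm $x$ is at least $Ax^r-\lambda\varepsilon(x-\varepsilon)$. This expression must be largest at $x=\varepsilon$, so $\lambda=1$. Thus *$\psi$ is the optimal kernel itself*, at bandwidth $h=\varepsilon^{2/(2\beta+1)}$. We shall see that $h\to1$.

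### 2.2 The roll-off function

For $|\operatorname{Re}s|<2$ define

$$M(s)=\frac{\pi/2}{\sin(\pi s/2)}\exp\int_0^s\frac{\pi v}2\cot\frac{\pi v}2\,dv .$$

The exponential factor is the square of a double sine function (Kurokawa and Koyama 2003). The only pole of $M$ is at 0, where $M(s)=1/s+1+O(s)$. Moreover,

$$M(s)M(-s)=-\frac{(\pi/2)^2}{\sin^2(\pi s/2)}. \tag{2.2}$$

On the line $s=1+iy$, the real part of the exponent equals $\log2$ at $y=0$ and has derivative $\frac\pi2\tanh\frac{\pi y}2$ in $y$. Together with (2.2), this gives

$$|M(1+iy)|=\pi,\qquad \int|M(-1+iy)|\,dy=\int\frac{\pi\,dy}{4\cosh^2(\pi y/2)}=1. \tag{2.3}$$

The same differentiation on other vertical lines gives $|M(\sigma+iy)|\le Ce^{-\pi(1-\sigma)|y|/2}$ for $|y|\ge1$ and $-3/2\le\sigma\le1$. We may therefore define a smooth real function

$$F(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}M(s)e^{-sx}\,ds .$$

Moving the contour shows that $F$ tends exponentially fast to 1 at $-\infty$ and to 0 at $+\infty$. It also shows that $M(s)=\int Fe^{sx}dx$ for $0<\operatorname{Re}s<1$, and that $M(s)=\int(F-1)e^{sx}dx$ for $-3/2<\operatorname{Re}s<0$.

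Let $H=1_{(-\infty,0)}$. By Parseval's formula, (2.2), and a shift to the line $\operatorname{Re}s=1$,

$$\int F(1-F)=\frac1{2\pi}\int\frac{(\pi/2)^2\,dy}{\cosh^2(\pi y/2)}=\frac12 .$$

With the expansion of $M$ at 0, we obtain

$$\int(F-H)=1,\qquad\int(F^2-H)=\tfrac12. \tag{2.4}$$

### 2.3 Approximation by steps

A *step* is a smooth real function $G$ that equals 1 near $-\infty$ and 0 near $+\infty$. For a step, put

$$G^+(y)=\int G(x)e^{(1+iy)x}dx,\qquad G^-(y)=\int(1-G(x))e^{(-1+iy)x}dx .$$

**Lemma 2.1** *For each $\eta>0$ there is a step $G$ with*

$$\|G^+\|_\infty<\pi,\qquad\|G^-\|_1\le1+\eta,\qquad\|G-F\|_1+\|G-F\|_2\le\eta .$$

*Proof.* Fix a step $G_0$ and an even $\chi\in C_c^\infty$ with $\chi(0)=1$ and $\hat\chi\ge0$. Put $\chi_L=\chi(\cdot/L)$ and $G_L=G_0+\chi_L(F-G_0)$. Then $G_L-F\to0$ in $L^1\cap L^2$ as $L\to\infty$, and

$$e^xG_L=\chi_Le^xF+(1-\chi_L)e^xG_0,$$

$$e^{-x}(1-G_L)=\chi_Le^{-x}(1-F)+(1-\chi_L)e^{-x}(1-G_0).$$

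The last term in each line tends to 0 in the Schwartz space.

Multiplication by $\chi_L$ convolves a Fourier transform with a probability density. The first terms therefore contribute averages of translates of $M(1+iy)$ and of $-M(-1+iy)$. (For the former, let $\operatorname{Re}s\uparrow1$.) By (2.3), $\limsup\|G_L^+\|_\infty\le\pi$ and $\limsup\|G_L^-\|_1\le1$.

Translation to the left by $\delta>0$ multiplies $|G^\pm|$ by $e^{\mp\delta}$. Take $G=G_L(\cdot+\delta)$, with $\delta$ small and then $L$ large. ∎

## 3 The optimal kernel at high smoothness

Put

$$\kappa=\kappa_\alpha=\frac2\pi\int_0^{\pi/2}(2t)^\alpha\sin t\,dt,\qquad\omega=(\kappa\beta)^{1/\beta}.$$

The number $\kappa$ is the largest first Fourier coefficient of a periodic $\alpha$-Lipschitz function (compare Nikol'skii 1946). It is bounded away from 0 and $\infty$, and it equals $4/\pi$ for integer $\beta$. For large $\beta$ we have $\omega>1$, and $\omega\to1$. Define

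$$S(t)=\frac{\sin\big(\omega t+\Theta(t/\beta)\big)}{2\beta\sinh(\pi t/2\beta)},\qquad\Theta(y)=\int_0^y\frac{\pi v}2\coth\frac{\pi v}2\,dv .$$

Equivalently, $S(t)=(\pi\beta)^{-1}\operatorname{Re}[e^{i\omega t}M(it/\beta)]$. Since $\int F'(x)e^{ixy}dx=-iyM(iy)$, an integration by parts gives

$$\hat S(\xi)=F(\beta(\xi-\omega))+F(\beta(-\xi-\omega))-1. \tag{3.1}$$

So $S$ is a low-pass filter that rolls off like $F$ over a band of width of order $1/\beta$.

**Theorem A.** *As $\beta\to\infty$ through real values,*

$$\|\psi-(-1)^kS^{(k)}\|_2=o(\beta^{-1/2}).$$

On each interval $[c_1\beta,c_2\beta]$ with $0<c_1<c_2$, the norm of $S^{(k)}$ is of exact order $\beta^{-1/2}$. The theorem therefore identifies both the envelope and the phase there.

**Theorem B.** *As $\beta\to\infty$ through real values,*

$$A(k,\beta)=\frac1{\sqrt{\pi K}}\left[1+\frac K{2\beta}\left(\log\frac{\kappa_\alpha\beta}{\sqrt{\pi K}}+\frac32\right)+o\!\left(\frac1\beta\right)\right].$$

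The term of order $1/\beta$ depends on the fractional part of $\beta$.

**Theorem C.** *For integer $\beta$, the support of $\psi$ is an interval $[-T,T]$. As $\beta\to\infty$ through the integers,*

$$T\sim\frac2\pi\,\beta^2,\qquad\text{and}\qquad\left(\int_{sT}^T\psi^2\right)^{1/(2\beta)}\to1-s\quad(0\le s<1).$$

Since $h\to1$, the radius $T/h$ of the solution of $(P_{1,1})$ has the same asymptotics. That solution is unique. Hence the support-constrained values in Lemma 5.1 of Donoho (1994), at Lipschitz constant 1, reach their limit exactly when the permitted radius is at least $T/h\sim2\beta^2/\pi$.

*Basic idea.* An oscillation of local frequency $1/\rho$ that saturates the smoothness constraint has amplitude about $\rho^\beta$. Optimality forces its amplitude to decay at the exponential rate $\pi/(2\beta\rho)$. Together these give $\rho'=-\pi/(2\beta^2)$. Starting from $\rho=1$, the wavelength shrinks to zero at distance $2\beta^2/\pi$.

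## 4 A lower bound via trial kernels

Fix a step $G$, and define a kernel $\phi$ by

$$\hat\phi(\xi)=(-i\xi)^kG(\beta(|\xi|-\omega)).$$

The substitution $\xi=\omega+x/\beta$ gives

$$\|\phi\|_2^2=\frac{\omega^K}{\pi K}+\frac{\int(G^2-H)+o(1)}{\pi\beta},\qquad\phi^{(k)}(0)=\frac{\omega^K}{\pi K}+\frac{\int(G-H)+o(1)}{\pi\beta}. \tag{4.1}$$

Completing the square,

$$2\mathscr E(\psi)=\|\psi-\phi\|_2^2-\|\phi\|_2^2-2\Big(\psi^{(k)}(0)-\int\phi\psi\Big). \tag{4.2}$$

To bound $\mathscr E(\psi)$ from below, it remains to bound the bias of $\phi$ at $\psi$.

**Lemma 4.1** $\displaystyle\ \psi^{(k)}(0)-\int\phi\psi\le\frac{\|G^-\|_1+o(1)}{2\pi\beta}.$

*Proof.* Define $Q$ by $\hat Q(\xi)=(-i\xi)^{k-m}[1-G(\beta(|\xi|-\omega))]$. Then

$$Q(t)=\frac{\omega^{k-m}}{\pi\beta}\operatorname{Re}\big[(-i)^{k-m}e^{i\omega t}P(t/\beta)\big],$$

$$P(y)=\int\Big(1+\frac x{\beta\omega}\Big)^{k-m}(1-G(x))\,e^{ixy}dx .$$

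The function being transformed converges to $e^{-x}(1-G)$, with two derivatives, in $L^1((1+|x|)dx)$. Hence $P\to G^-$ and $P'\to(G^-)'$, uniformly with weight $1+y^2$. Also $\omega^{m-k}\sim\kappa\beta$, so $\|Q\|_1\le C/\beta$.

Put $v=\psi^{(m)}$. Let $\varphi$ be a fixed Schwartz function with integral 1 and spectrum in $[-1,1]$. Then $|v-\varphi*v|\le C$ and $|\varphi*v|\le\|\varphi^{(m)}\|_2\,\varepsilon\le C\varepsilon$. Thus $\|v\|_\infty\le C(1+\varepsilon)$. Parseval's formula, applied first to mollifications of $\psi$, gives

$$\psi^{(k)}(0)-\int\phi\psi=\int Qv .$$

Since $\mathscr E(\psi)\le0$, (4.2) now shows that $\varepsilon\le C$. Hence $\|v\|_\infty\le C$.

Consider $\int v(t)\cos(\omega t+\theta)\,dt$ over a half-period centred at a zero $t_0$ of the cosine. Its modulus is at most

$$\int_0^{\pi/2\omega}|v(t_0+s)-v(t_0-s)|\sin\omega s\,ds\le\frac\kappa2\cdot\frac\pi\omega .$$

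So $|\int_Ive^{i\omega t}dt|\le\kappa|I|/2+C$ for every interval $I$.

Cut the line into intervals of length $\sqrt\beta$ and freeze $P(t/\beta)$ on each. The total error is at most $C\sqrt\beta\,\|P'\|_1$. Therefore

$$\Big|\int v(t)e^{i\omega t}P(t/\beta)\,dt\Big|\le\frac{\kappa\beta}2\big(\|G^-\|_1+o(1)\big).$$

Multiplying by $\omega^{k-m}/(\pi\beta)\sim1/(\pi\kappa\beta^2)$ proves the lemma. ∎

## 5 An upper bound via modulated waves

### 5.1 Making a trial kernel feasible

The derivative $\phi^{(m)}$ is a slowly modulated sinusoid. We add harmonics that reduce its Lipschitz seminorm. After $m$ integrations they are negligible.

**Lemma 5.1** *If $\|G^+\|_\infty<\pi$, then $\mathscr E(\psi)\le\mathscr E(\phi)+o(1/\beta)$.*

*Proof.* We have $\phi^{(m)}(t)=\kappa\operatorname{Re}z(t)$, where $z(t)=e^{i\omega t}U(t/\beta)$ and

$$U(y)=i^m(-i)^k\frac{\omega^{m+k}}{\pi\kappa\beta}\int\Big(1+\frac x{\beta\omega}\Big)_+^{m+k}G(x)e^{ixy}dx .$$

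As in Lemma 4.1, the integral and its derivative converge to $G^+$ and its derivative, uniformly with weight $1+y^2$. For large $\beta$ we thus have $|U|\le\lambda$ with a fixed $\lambda<1$, and $|U|+|U'|\le C/(1+y^2)$.

Define

$$w_\alpha(t)=\tfrac12\operatorname{sgn}(\cos t)\,|2\arcsin(\cos t)|^\alpha .$$

This is the composition of a 1-Lipschitz triangle wave with $x\mapsto\frac12\operatorname{sgn}(x)|2x|^\alpha$. Its $\alpha$-Lipschitz seminorm is therefore at most 1, and $|w_\alpha|\le\pi^\alpha/2$. Its Fourier series is $\kappa\cos t$ plus harmonics of order at least 3. Put

$$v(t)=|z(t)|\,w_\alpha(\arg z(t)).$$

If $|t-s|\ge\pi$, then $|v(t)-v(s)|\le\lambda\pi^\alpha\le\lambda|t-s|^\alpha$. If $|t-s|<\pi$, let $\mu=\min(|z(t)|,|z(s)|)$. The angle between $z(t)$ and $z(s)$ is at most $(\omega+C/(\beta\mu))|t-s|$. Hence

$$|v(t)-v(s)|\le\frac C\beta|t-s|+\mu\Big(\omega+\frac C{\beta\mu}\Big)^\alpha|t-s|^\alpha\le\Big(\lambda\omega+\frac{C'}\beta\Big)|t-s|^\alpha,$$

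where the term containing $\mu$ is absent if $\mu=0$. So $v$ has seminorm at most $\lambda+o(1)$.

Let $R=v-\phi^{(m)}$. Then $\|R\|_\infty\le C$ and $\|R\|_2\le C\sqrt\beta$. Fix an even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-2,2]$ and spectrum in $[-5/2,5/2]$. We claim that $\varphi*R$ and $\varphi'*R$ tend to 0 uniformly.

Take any sequences $\beta_j\to\infty$ and $t_j$. Along a subsequence, $\alpha_j\to\alpha\in[0,1]$ and $z(t_j)\to\mu e^{i\theta}$. Then $R(t_j+s)$ converges boundedly, for almost every $s$, to

$$\mu\,[w_\alpha(s+\theta)-\kappa_\alpha\cos(s+\theta)].$$

Convolution with $\varphi$ or $\varphi'$ annihilates this limit, which proves the claim.

It follows that the $\alpha$-Lipschitz seminorm of $\varphi*R$ tends to 0. Define $g$ by $\hat g=(i\xi)^{-m}(1-\hat\varphi)\hat R$. Then $(\phi+g)^{(m)}=v-\varphi*R$, so $\phi+g\in\mathscr F$ for large $\beta$. Finally, $\|g\|_2+|g^{(k)}(0)|\le C\sqrt\beta\,2^{-m}$, so $\mathscr E(\phi+g)=\mathscr E(\phi)+o(1/\beta)$. ∎

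### 5.2 Proof of Theorems A and B

Take $G$ from Lemma 2.1, and put

$$\Delta=\pi\beta\Big(2\mathscr E(\psi)+\frac{\omega^K}{\pi K}\Big).$$

Lemma 5.1, (4.1) and (2.4) give

$$\Delta\le\tfrac12-2+O(\eta)+o(1).$$

Lemma 4.1 and (4.2) give

$$\Delta\ge\pi\beta\|\psi-\phi\|_2^2-\tfrac12-1-O(\eta)-o(1).$$

The constants in $O(\eta)$ are absolute. So $\Delta\to-3/2$, and $\limsup\beta\|\psi-\phi\|_2^2=O(\eta)$. By (3.1),

$$\pi\beta\|\phi-(-1)^kS^{(k)}\|_2^2\to\|G-F\|_2^2\le\eta^2 .$$

Letting $\eta\to0$ proves Theorem A.

Since $2/r-1=1+K/\beta+O(\beta^{-2})$, (2.1) and $\Delta\to-3/2$ give

$$\varepsilon^2=\frac{\omega^K}{\pi K}\Big(1+\frac K{2\beta}+o(1/\beta)\Big). \tag{5.1}$$

In particular $h\to1$. By (2.1) again, $A=\varepsilon^{2-r}/r$, so

$$\log A=-\tfrac12\log(\pi K)+\frac K{2\beta}\Big(\log(\kappa\beta)+\tfrac12-\tfrac12\log(\pi K)+1\Big)+o(1/\beta).$$

This is Theorem B. ∎

## 6 The reach via exponential weights

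From now on $\beta=n$ is an integer with $n\ge k+3$. We write $u=\psi^{(n)}$, so that $|u|\le1$, and $D=d/dt$.

### 6.1 Optimality conditions

The following facts are standard for problems of Fuller type (compare Zelikin and Borisov 1994, Leonov 1997). A proof is given in the Appendix.

**Lemma 6.1** *The support of $\psi$ is a bounded interval $[-T,T]$. For some $c_n>0$,*

$$\int_{T-s}^T\psi^2\ge c_ns^{2n+1},\qquad0<s<T. \tag{6.1}$$

*There is a Lipschitz function $p$, supported in $[-T,T]$, such that*

$$(-1)^np^{(n)}=\psi-(-1)^k\delta_0^{(k)},\qquad pu=-|p|\ \text{ a.e.}$$

### 6.2 A conservation law

For $a>0$ write $\zeta=\xi+ia$ and $\vartheta=\arg\zeta$, and put

$$\Lambda(a)=\int e^{2at}\psi^2\,dt,\qquad\sigma_a(\xi)=\frac{\sin(2n+1)\vartheta}{(2n+1)\sin\vartheta}.$$

The function $\sigma_a$ is even, is bounded by 1 in modulus, and depends only on $\xi/a$.

**Lemma 6.2** *For every $a>0$,*

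$$\int\zeta\,(\zeta/\bar\zeta)^n\,\hat\psi(\zeta)\Big(\overline{\hat\psi(\zeta)}-(i\bar\zeta)^k\Big)d\xi=0. \tag{6.2}$$

*Moreover, with $C$ independent of $a$,*

$$\int e^{2at}|p|\,dt\le\Lambda(a)+Cn,\qquad\Big|\int\sigma_a(\xi)\,|\hat\psi(\zeta)|^2d\xi\Big|\le Cn. \tag{6.3}$$

*Proof.* We have $\hat u=(i\zeta)^n\hat\psi$ and $(-i\zeta)^n\hat p=\hat\psi-(-i\zeta)^k$. So the integrand in (6.2) is $\zeta\,\hat u\,\overline{\hat p}$. Almost everywhere $(e^{2at}p)'u=-(e^{2at}|p|)'$, and the right side has integral 0. Parseval's formula gives (6.2). It also gives

$$-\int e^{2at}|p|\,dt=\frac1{2\pi}\int\hat u\,\overline{\hat p}\,d\xi .$$

The terms linear in $\hat\psi$ in these two identities are, up to a constant factor,

$$\Sigma_j=\int\zeta^j\Big(\frac\zeta{\zeta-2ia}\Big)^{n-k}(i\zeta)^k\hat\psi(\zeta)\,d\xi,\qquad j=1,0 .$$

Move the contour to the real axis. With $B(\xi)=\xi/(\xi-2ia)$, this gives

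$$\Sigma_j=\int\xi^jB^{n-k}\,\widehat{\psi^{(k)}}\,d\xi .$$

For $l\ge1$, $B^l$ is the transform of a measure of total variation at most $Cl$. To see this, scale to $2a=1$. Then $|B^l-1|\le l(1+\xi^2)^{-1/2}$ and $|(B^l)'|\le l(1+\xi^2)^{-1}$, so $B^l-1$ has $H^1$-norm at most $Cl$.

By (2.1) and (5.1), $\|\psi^{(k)}\|_\infty\le C$. Hence $|\Sigma_0|\le Cn$. Next,

$$\xi B^{n-k}=\xi+2ia\sum_{l=1}^{n-k}B^l,$$

and $\psi^{(k+1)}(0)=0$ by parity. Hence $|\Sigma_1|\le Can^2$.

The bound on $\Sigma_0$ gives the first inequality in (6.3). For the second, take imaginary parts in (6.2) and use $\operatorname{Im}[\zeta(\zeta/\bar\zeta)^n]=(2n+1)a\,\sigma_a(\xi)$. ∎

### 6.3 Wavelength and decay rate

The function $\ell=\log\Lambda$ is even, smooth and strictly convex on $\mathbb R$. It satisfies $\ell(0)=O(1)$, and $\ell(a)/a\to2T$ as $a\to\infty$. Define

$$\bar t(a)=\tfrac12\ell'(a),\qquad\rho(a)^{2n+1}=\Lambda(a)e^{-2a\bar t(a)},\qquad a_0=\frac\pi{2n},\qquad Y(a)=\frac{a\rho(a)}{a_0}.$$

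Here $\bar t(a)$ is the mean of the probability measure $\mu_a(dt)=e^{2at}\psi^2dt/\Lambda(a)$. Differentiation gives

$$(2n+1)(\log\rho)'=-2a\,\bar t\,',\qquad(\ell/a)'=-(2n+1)a^{-2}\log\rho. \tag{6.4}$$

So $\rho$ decreases on $[0,\infty)$ from $\rho(0)=1+o(1)$. In particular $Y(ae^s)\le e^sY(a)$ for $s\ge0$. The basic idea of Sect. 3 predicts that $Y(a)\approx1$ for $a\ge a_0$.

To prove this we need filters whose supports are short compared with $n^2$.

**Lemma 6.3** *Fix $0<\omega_1<\omega_2$. For large $n$ there are measures $Z_-$ and $Z_+$, supported in $[-n^{3/2},n^{3/2}]$ and with $|\hat Z_\pm|\le2$ on $\mathbb R$, such that:*

*(i) $|\hat Z_-|\ge1/2$ for $|\xi|\le\omega_1$, and $\|(D-a_0)^nZ_-\|_2\le(\omega_2+o(1))^n$.*

*(ii) $|\hat Z_+|\ge1/2$ for $|\xi|\ge\omega_2$, and $Z_+=(D-a_0)^nV$, where $V$ is supported in the same interval and $\|\hat V\|_\infty\le(\omega_1^{-1}+o(1))^n$.*

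*Proof.* Take an even Schwartz function $\varphi_0$ with $1_{|\xi|\le\omega_1}\le\hat\varphi_0\le1_{|\xi|<\omega_2}$. Put $\varphi(t)=\varphi_0(t)\chi(t/\sqrt n)$, where $\chi$ is smooth, even, supported in $[-1,1]$, and equal to 1 near 0. Then $(1+|\xi|)|\hat\varphi-\hat\varphi_0|\le Cn^{-2}$. So $Z_-=\varphi^{*n}$ satisfies (i).

By evenness, $\gamma=\int e^{-a_0t}\varphi\,dt=1+O(n^{-2})$. This choice of $\gamma$ allows us to write $\gamma\delta_0-\varphi=(D-a_0)V_1$ with $V_1$ supported in $[-\sqrt n,\sqrt n]$. Moreover,

$$|\hat V_1|=\frac{|\gamma-\hat\varphi|}{|\xi+ia_0|}\le\omega_1^{-1}+O(1/n).$$

Take $V=V_1^{*n}$, so that $\hat Z_+=(\gamma-\hat\varphi)^n$. ∎

The next lemma says that $Y$ cannot linger at a value below 1, or moderately above 1.

**Lemma 6.4** *Fix $\tau>0$, $0<\delta<1/8$, and then a sufficiently small $\eta>0$. For all large $n$ and all $a>0$, the conditions*

$$\ell(a)\ge\tau n,\qquad Y(a)\in(0,1-\delta]\cup[1+\delta,3/2]$$

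*imply $Y(ae^\eta)\le e^{-2\eta}Y(ae^{-\eta})$.*

*Proof.* Suppose instead that $\rho(ae^\eta)>e^{-4\eta}\rho(ae^{-\eta})$. All $o(1)$ terms below are uniform in $a$.

*Concentration.* By (6.4), $\bar t(ae^\eta)-\bar t(ae^{-\eta})\le5\eta n/a$. For $a'=ae^{\pm\eta}$, convexity gives $\ell(a')-\ell(a)\le2(a'-a)\bar t(a')$. By Markov's inequality,

$$\mu_a\{\pm(t-\bar t(a'))\ge\eta n/a\}\le\exp(-2|e^{\pm\eta}-1|\,\eta n).$$

Hence $\mu_a\{a|t-\bar t(a)|>6\eta n\}=o(1)$.

*Renormalization.* Put $\lambda=a/a_0$, $Y=Y(a)$ and $W_j=\{t:a_0|t|\le j\eta n\}$. Define

$$f(t)=e^{a_0t}\lambda^n\psi(\bar t(a)+t/\lambda),\qquad q(t)=e^{a_0t}\lambda^{2n}p(\bar t(a)+t/\lambda).$$

Then $\|f\|_2^2=Y^{2n+1}$, and the norm of $f$ outside $W_6$ is $o(\|f\|_2)$. Since $\Lambda(a)\ge e^{\tau n}$, the inequalities (6.3) give

$$\|q\|_{L^1(W_8)}\le2e^{8\eta n}Y^{2n+1},\qquad\int\sigma_{a_0}|\hat f|^2=o(\|f\|_2^2). \tag{6.5}$$

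If $\eta<\tau/20$, then $a\bar t(a)\ge(\ell(a)-\ell(0))/2>8\eta n$. The singularity of $p^{(n)}$ at the origin therefore lies outside $W_8$ in the new variable. On $W_8$ we have

$$f=(-1)^n(D-a_0)^nq,\qquad|(D-a_0)^nf|\le e^{8\eta n}.$$

*Filtering.* The boundaries of successive $W_j$ are at a distance of order $n^2$. Hence the norm of $Z_\pm*f$ outside $W_7$ is $o(\|f\|_2)$. On $W_7$, only values in $W_8$ enter the convolutions. By Lemma 6.3, Young's inequality and Plancherel's formula,

$$\frac{\|Z_-*f\|_{L^2(W_7)}}{\|f\|_2}\le2Y^{1/2}\big((\omega_2+o(1))\,Ye^{8\eta}\big)^n,$$

$$\frac{\|Z_+*f\|_{L^2(W_7)}}{\|f\|_2}\le CnY^{-1/2}\big((\omega_1^{-1}+o(1))\,Y^{-1}e^{8\eta}\big)^n .$$

If $Y\le1-\delta$, use $Z_-$ with $(\omega_1,\omega_2)=(1+\delta/2,\,1+\delta)$. For small $\eta$ the first ratio tends to 0. So all but a fraction $o(1)$ of $|\hat f|^2$ lies in $|\xi|\ge1+\delta/2$.

If $1+\delta\le Y\le3/2$, use $Z_-$ with $(0.55,\,0.6)$ and $Z_+$ with $(1-\delta/2,\,1-\delta/4)$. For small $\eta$ both ratios tend to 0. So all but a fraction $o(1)$ of $|\hat f|^2$ lies in $0.55\le|\xi|\le1-\delta/4$.

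Finally, uniformly for $|\xi|\ge1/2$,

$$\sigma_{a_0}(\xi)\to\frac{\sin(\pi/\xi)}{\pi/\xi}.$$

This limit is positive on the first set of frequencies and negative on the second, and it is bounded away from 0 on each. Since $|\sigma_{a_0}|\le1$, both cases contradict (6.5). ∎

**Lemma 6.5** *Fix $\tau>0$ and $0<\delta<1/8$, and define $a_*>0$ by $\ell(a_*)=\tau n$. For large $n$:*

*(i) $Y\ge1-2\delta$ on $[a_*,\infty)$.*

*(ii) If $Y(a_*)\le1+\delta$, then $Y\le1+2\delta$ on $[a_*,\infty)$.*

*Proof.* Take $\eta$ as in Lemma 6.4, so small that $e^\eta(1-2\delta)\le1-\delta$ and $e^{3\eta}(1+\delta)\le1+2\delta$.

(i) Suppose that $Y(a)<1-2\delta$ for some $a\ge a_*$. Then Lemma 6.4 applies at $ae^\eta$ and gives $Y(ae^{2\eta})\le e^{-2\eta}Y(a)$. Iterating, $Y(ae^{2j\eta})\to0$ as $j\to\infty$, with $n$ fixed. But $\bar t\le T$, so (6.1) gives, for $a>1/T$,

$$\rho(a)^{2n+1}\ge e^{-2aT}\Lambda(a)\ge e^{-2}c_na^{-2n-1}.$$

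Thus $Y$ is bounded away from 0 at infinity, a contradiction.

(ii) Put $x_j=a_*e^{2j\eta}$. We show by induction that $Y(x_j)\le e^\eta(1+\delta)$. If $Y(x_je^\eta)<1+\delta$, the bound at $x_{j+1}$ is immediate. Otherwise $1+\delta\le Y(x_je^\eta)\le3/2$, and Lemma 6.4 gives $Y(x_{j+1})\le Y(x_j)$. Between consecutive $x_j$, the function $Y$ grows by a factor of at most $e^{2\eta}$. ∎

Since $\rho\le1+o(1)$, part (i) implies $a_*\ge(1-3\delta)a_0$. Integrating (6.4) gives, for $a\ge a_*$,

$$\frac{\ell(a)}a=\frac{\tau n}{a_*}+(2n+1)\int_{a_*}^a\log\frac x{a_0Y(x)}\,\frac{dx}{x^2}. \tag{6.6}$$

Letting $a\to\infty$ and using (i), we already obtain

$$T\le Cn^2. \tag{6.7}$$

### 6.4 The onset of growth

To apply Lemma 6.5(ii), we must show that $\Lambda$ is exponentially large as soon as $a$ exceeds $a_0$ by a fixed factor.

**Lemma 6.6** *For every $b_1>\pi/2$, $\ \liminf\ell(b_1/n)/n>0$.*

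*Proof.* We may assume $b_1<\pi$. Suppose that $\Lambda(b_1/n)\le e^L$ along a subsequence, where $\log n\le L=o(n)$. Fix $b_2\in(\pi/2,b_1)$. Consider $\zeta=\xi+ib/n$ with $\xi\ge0$ and $0\le b\le b_2$.

*The transition band.* By (6.3),

$$|\hat\psi(\zeta)-(-i\zeta)^k|=|\zeta|^n|\hat p(\zeta)|\le Ce^L|\zeta|^n .$$

By (6.7) and Cauchy–Schwarz, $|\hat\psi|\le Ce^{2L}$ in the strip $0\le\operatorname{Im}\zeta\le b_1/n$. On the real axis, $|\hat\psi(\xi)|\le2T|\xi|^{-n}\le Ce^{2L}|\xi|^{-n}$.

Seen from $\zeta$, the half-line $[\xi,\infty)$ has harmonic measure at least $\theta=(1-b_2/b_1)/2$ in this strip. Since $\log|\hat\psi|$ is subharmonic,

$$|\hat\psi(\zeta)|\le Ce^{2L}\xi^{-\theta n},\qquad\xi\ge1 .$$

Put $d=C'L/n$ with $C'$ a large constant, and $J=[1-d,1+d]$. Then

$$|\hat\psi(\zeta)-(-i\zeta)^k|\le n^{-3}\quad(\xi\le1-d),\qquad|\hat\psi(\zeta)|\le n^{-3}\xi^{-k-3}\quad(\xi\ge1+d). \tag{6.8}$$

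*The conservation law on $J$.* Define

$$\Psi(\zeta)=\frac{\hat\psi(\zeta)}{(-i\zeta)^k},\qquad N(b)=\int_J|\Psi(\xi+ib/n)|^2d\xi,\qquad I=\int_J\Psi(\xi)\,d\xi .$$

By parity, $I$ is real. Cauchy's theorem on the rectangle over $J$, with (6.8) on its vertical sides, gives

$$\int_J\Psi(\xi+ib/n)\,d\xi=I-ib/n+O(n^{-3}).$$

In particular $|I|\le(2dN(b))^{1/2}+O(n^{-3})$.

Under $\xi\mapsto-\xi$, the integrand of (6.2) becomes minus its conjugate. So its imaginary part has integral 0 over $\xi>0$. By (6.8), the part outside $J$ contributes $O(n^{-3})$. On $J$ the integrand is $(e^{2ib}+O(d))(|\Psi|^2-\Psi)$. Therefore, for $0<b\le b_2$,

$$(N(b)-I)\sin2b+\frac bn\cos2b=O\big(dN(b)+d^2\big). \tag{6.9}$$

Plancherel's formula and (6.8) also give

$$\pi\Lambda(b/n)=1/K+O(d)+(1+O(d))\,N(b). \tag{6.10}$$

*The contradiction.* Since $\sin2b_2\ne0$, (6.9) and the bound on $I$ give $N(b_2)=O(d)$. By (6.10), $\Lambda(b_2/n)=O(1)$.

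We may therefore run the argument again with $b_2$ in place of $b_1$, a new $b_2>\pi/2$, and $L=\log n$. Now $d=O(\log n/n)$, and again $N(b_2)=O(d)$. Since $\Lambda$ is increasing, (6.10) gives $N(\pi/2)=O(d)$. At $b=\pi/2$, equation (6.9) then reads

$$\frac\pi{2n}=O\Big(\frac{\log^2n}{n^2}\Big),$$

which is false. ∎

### 6.5 Proof of Theorem C

Fix $\delta\in(0,1/8)$. By Lemma 6.6 we can choose $\tau\in(0,\delta]$ so that $a_*\le(1+\delta/2)a_0$ for all large $n$. Then $Y(a_*)\le1+\delta$. By Lemma 6.5, $|Y-1|\le2\delta$ on $[a_*,\infty)$, and $|a_*/a_0-1|\le3\delta$.

Insert these bounds in (6.6), let $n\to\infty$, and then let $\delta\to0$. For $1<x<\infty$ we get

$$\frac{\ell(xa_0)}{2nx}\to\int_1^x\frac{\log v}{v^2}\,dv=1-\frac{1+\log x}x .$$

The bounds on $Y$ hold on the whole half-line, so we may also take $a=\infty$ in (6.6). This gives $a_0T/n\to1$, that is, $T\sim2n^2/\pi$.

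For the decay, let $X_n$ have the law of $a_0t/n$ under $\mu_0$. By the last display, and since $\ell$ is even and increasing on $[0,\infty)$,

$$\frac1{2n}\log Ee^{2nxX_n}\to\begin{cases}|x|-1-\log|x|,&|x|\ge1,\\0,&|x|\le1.\end{cases}$$

The limit is finite and differentiable on $\mathbb R$. In this situation the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) says that $X_n$ obeys a large deviation principle at speed $2n$, with the Legendre transform of the limit as its rate. That transform is $-\log(1-|s|)$ for $|s|<1$, and $+\infty$ otherwise. It is continuous on $(-1,1)$ and $a_0T/n\to1$, so the second assertion of Theorem C follows. ∎

## 7 Discussion

### 7.1 Comparison to earlier work

Donoho (1994) identified the minimax kernel and constant with the solution and value of $(P_{1,1})$. The explicit solutions of Fuller, Gabushin, Zhao and Leonov concern small $\beta$. Zelikin and Borisov (1994) study the associated control problem of each fixed order, including its self-similar solutions. The usual proof of compact support, which we follow in the Appendix, has constants that depend on the order in an unspecified way. We know of no earlier determination of the growth of $T$, of the function $S$, or of the correction terms in Theorem B.

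That the sinc kernel suits very smooth functions is classical (Davis 1975; see also Glad, Hjort and Ushakov 2026). The leading term $(\pi K)^{-1/2}$ is simply the norm of $f\mapsto f^{(k)}(0)$ on functions with spectrum in $[-1,1]$.

When smoothness is measured in $L^2$, the extremal problem is linear and was solved by Taikov (1968). Its transfer function $1/(1+\xi^{2\beta})$ has the logistic roll-off $1/(1+e^{2x})$, whose transform is the first factor of $M$. So the $1/\sinh$ envelope is common to both problems. The chirp $\Theta$ and the finite reach belong to the $L^\infty$ constraint.

Identity (6.2) is of Pohozaev type. Our use of exponential weights follows the general pattern of Carleman and Agmon estimates (Agmon 1982).

### 7.2 Directions for improvement

*7.2.1 Fractional smoothness.* Theorem C is proved only for integer $\beta$, because (6.2) uses the pointwise relation $pu=-|p|$. In Theorem A the fractional part of $\beta$ enters only through $\omega$. We therefore expect the same reach $2\beta^2/\pi$ for all real $\beta$.

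*7.2.2 Other regimes.* We have kept $k$ fixed and worked on the whole line. Derivatives of order proportional to $\beta$, and the one-sided kernels of Donoho (1994, Sect. 6), would need a different analysis near the origin.

## Appendix: proof of Lemma 6.1

Constants here may depend on $n$. For $t>0$ put

$$\nu(t)=\max_{0\le i<n}|\psi^{(i)}(t)|^{1/(n-i)},\qquad E(t)=\int_t^\infty\psi^2 .$$

Replace $\psi$ on $[t,\infty)$ by its Taylor polynomial of degree $n-1$ at $t$, multiplied by a smooth cutoff at scale $L\nu(t)$. The $n$-th derivative of this product is $O(1/L)$, so the new function lies in $\mathscr F$ for a large constant $L$. By minimality,

$$E(t)\le C\nu(t)^{2n+1}.$$

In the other direction,

$$\int_t^{t+\nu(t)}\psi^2\ge c\,\nu(t)^{2n+1}.$$

Indeed, after scaling to $\nu=1$, the functions on $[0,1]$ with $|f^{(n)}|\le1$ and $\max_{i<n}|f^{(i)}(0)|=1$ form a compact subset of $C^{n-1}$ that does not contain 0.

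So each step $t\mapsto t+\nu(t)$ reduces $E$ by a fixed factor and has length at most $CE(t)^{1/(2n+1)}$. Summing a geometric series, $\psi$ vanishes beyond $t+CE(t)^{1/(2n+1)}$. Hence $T=\sup\operatorname{supp}\psi$ is finite and (6.1) holds. For $0<t<T$ we have $E(t)>0$, so $\nu(t)>0$. By parity the support is all of $[-T,T]$.

Let $P$ be a polynomial of degree less than $n$, and let $\chi\in C_c^\infty$ equal 1 near $[-T,T]$. Then $\psi\pm s\chi P\in\mathscr F$ for small $s$, so $\int\psi P=P^{(k)}(0)$. The distribution $\psi-(-1)^k\delta_0^{(k)}$ thus annihilates all such polynomials. It therefore equals $(-1)^np^{(n)}$ for some $p$ supported in $[-T,T]$. Since $k\le n-2$, $p$ is Lipschitz.

Finally, choose a compactly supported $g$ with bounded $n$-th derivative and $g^{(n)}=-\operatorname{sgn}p-u$ on $[-T,T]$. Then $\psi+sg\in\mathscr F$ for small $s>0$, so

$$0\le\int\psi g-g^{(k)}(0)=\int p\,g^{(n)}=-\int(|p|+pu).$$

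Since $|u|\le1$, this forces $pu=-|p|$ almost everywhere. ∎
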